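# Low-Rank Approximation When the Sampling Probabilities Are Unknown

Claude

*Autonomous unpublished manuscript*

Frieze, Kannan and Vempala find a near-optimal rank $k$ approximation to an $m\times n$ matrix from a constant number of rows. Their rows are drawn with probabilities at least $c$ times the length-squared probabilities, and for $c<1$ their algorithm must be told these probabilities. We determine what happens when it is not told. A constant number of rows then gives additive error arbitrarily close to $(1-c)\|A\|_F^2$, and in general nothing better. For small $\varepsilon$, additive error $\varepsilon\|A\|_F^2$ takes

$$\Theta\left(\frac{\log(1/\varepsilon)}{\varepsilon}\sqrt{\frac{km}{c\log m}}\right)$$

rows. If the rows have equal length and can be reached only by sampling, we find the optimal error exactly. With $tm/\log(m/k)$ samples and $1\ll k\ll m$, it is asymptotic to $(1-c)e^{-2\sqrt{ct}}\|A\|_F^2$.

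Key Words and Phrases: Low-rank approximation, biased sampling, minimax error, estimating the unseen

## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix with rows $a_1,\dots,a_m$, and put $p_i=|a_i|^2/\|A\|_F^2$. We seek an orthogonal projection $\Pi$ of rank $k$ for which

$$\mathrm{err}(\Pi)=\frac{\|A-A\Pi\|_F^2-\min_{\mathrm{rank}(D)\le k}\|A-D\|_F^2}{\|A\|_F^2}$$

is small. It was shown in [Frieze et al. 2004] that a number of rows independent of $m$ and $n$ is enough, provided row $i$ can be drawn with probability $P_i\ge cp_i$. In fact $O(k/(c\varepsilon^2))$ rows give error $\varepsilon$ [Drineas et al. 2006].

The two main theorems of Frieze, Kannan and Vempala use the sampler differently. One says that the span of the sample contains a good approximation, and the span does not depend on the values $P_i$. The other finds an approximation, and begins by dividing each sampled row by $\sqrt{P_i}$. Their first assumption therefore includes knowledge of the $P_i$, unless $c=1$.

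How much is this knowledge worth? Without it, a direction that is common in the sample may be important in $A$, or may come from a few heavily oversampled rows. We allow an algorithm both to draw rows and to look up rows of its choice, and we measure its worst-case expected error. Section 1.1 gives the details.

THEOREM 1. *Fix $0<c<1$, $k\ge1$ and $0<\varepsilon\le(1-c)^2/100$. For all sufficiently large $m$, the least number of draws and look-ups that achieves error $\varepsilon$ is*

$$\Theta\left(\frac{\log(1/\varepsilon)}{\varepsilon}\sqrt{\frac{km}{c\log m}}\right).$$

*The implied constants are absolute.*

The dependence on $m$ sets in at a sharp threshold.

THEOREM 2. *Let $0<c,\varepsilon<1$.*

*(a) Error $1-c+\varepsilon$ can be achieved with $O(k/(c\varepsilon)^5)$ draws.*

*(b) For each fixed $k\ge k_0(c,\varepsilon)$, error $1-c-\varepsilon$ requires $\Omega(\sqrt{m/\log m})$ draws and look-ups as $m\to\infty$.*

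Our sharpest result describes how the error falls from this threshold when the sampler is the only access to $A$.

THEOREM 3. *Fix $0<c<1$ and $t>0$. Let $\mathcal E(m,k)$ be the least error achievable on matrices with $m$ rows of unit length, using at most $tm/\log(m/k)$ draws and no look-ups. If $k\to\infty$ and $m/k\to\infty$, then*

$$\mathcal E(m,k)\to(1-c)\,e^{-2\sqrt{ct}}.$$

*If we assume only $m/k\to\infty$, every limit point lies between half this value and this value.*

In particular, any fixed accuracy can be reached while seeing a vanishing fraction of the rows.

The algorithms replace the factor $1/P_i$ by a signed weight that depends on how often row $i$ was drawn. This device, and the order $m/\log m$, come from work on estimating the support size of a distribution [Valiant and Valiant 2011; Wu and Yang 2019]. That work uses polynomial approximation and does not identify the constant in the exponent. We use entire functions of exponential type, for which the upper and lower bounds meet. The weights give estimates of two matrices that bracket $A^TA$ in the semidefinite order. The following theorem turns such a bracket into a projection without losing a constant factor. Here $s_k(B)$ is the sum of the $k$ largest eigenvalues of $B$.

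THEOREM 4. *Let $L\preceq U$ be symmetric $n\times n$ matrices, $k\le n$ and $0\le w\le1$. There is a random projection $\Pi$ of rank $k$ such that every $B$ with $L\preceq B\preceq U$ satisfies*

$$s_k(B)-\mathbf E\,\mathrm{Tr}(\Pi B)\le w^2\,\mathrm{Tr}(B-L)+(1-w)^2\,\mathrm{Tr}(U-B).$$

Section 3 proves Theorem 4. Sections 4 and 5 give the algorithms, and Section 6 the lower bounds. Earlier work is discussed in Section 7. Rows are written as column vectors, $\|\cdot\|_1$ is the sum of the singular values, and logarithms are natural.

### 1.1 Sampling assumptions

A *legal input* is a nonzero matrix $A$ with $n\ge k$ columns, together with a distribution $P$ on its rows such that $P_i\ge cp_i$ for all $i$. The algorithm knows $m,n,k,c$ and $\|A\|_F$, but not $P$.

A *draw* returns $(i,a_i)$, where $i$ is chosen independently from $P$. A *look-up* returns $a_i$ for an index $i$ named by the algorithm. Each has unit cost. Algorithms may be randomized and adaptive. An algorithm *achieves error* $\varepsilon$ if $\mathbf E\,\mathrm{err}(\Pi)\le\varepsilon$ on every legal input under consideration, whatever the value of $n$.

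### 1.2 Where the assumption arises

For the adjacency matrix of an undirected graph, $p$ is the stationary distribution of the simple random walk. A walk run until its separation distance is at most $1-c$ ends at $i$ with probability $P_i\ge cp_i$, and running it does not reveal $P_i$. Theorem 1 applies to algorithms that use such a walk as a black box. Theorem 3 models a collection of normalized documents that can be reached only through a biased sampler.

## 2. EIGENVALUE SUMS AND POISSON SAMPLES

For an input $A$ we write $B=A^TA/\|A\|_F^2$, so that $\mathrm{err}(\Pi)=s_k(B)-\mathrm{Tr}(\Pi B)\in[0,1]$.

The function $s_k$ is monotone, subadditive and 1-Lipschitz for $\|\cdot\|_1$. By the Hoffman–Wielandt inequality, the ordered eigenvalue lists of symmetric matrices $X,Y$ are within Euclidean distance $\|X-Y\|_F$ [Bhatia 1997]. For $X,Y\succeq0$ we have [Powers and Størmer 1970]

$$\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1.\tag{1}$$

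If the number of draws is Poisson with mean $s$, then the multiplicities $N_i$ of the rows are independent Poisson variables with means $\lambda_i=sP_i$. We use three bounds on total variation distance.

- $\mathrm{Binomial}(n,q)$ is within $q$ of $\mathrm{Poisson}(nq)$ [Barbour and Hall 1984].
- $\mathrm{Poisson}(\mu)$ is within $|\mu-\mu'|$ of $\mathrm{Poisson}(\mu')$.
- Two sequences of independent Poisson variables, with means $\mu_j$ and $\mu_j'$, are within $\Delta=(\sum_j(\sqrt{\mu_j}-\sqrt{\mu'_j})^2)^{1/2}$, since their Hellinger affinity is $e^{-\Delta^2/2}$.

## 3. A BRACKET YIELDS A GOOD PROJECTION

**Proof of Theorem 4.** Put $D=U-L$. The matrices in the bracket are $B_F=L+D^{1/2}FD^{1/2}$ with $0\preceq F\preceq I$. The desired inequality is affine in $\mathbf E\,\Pi$, which ranges over a compact convex set. By the minimax theorem, it suffices to satisfy it on average, for each finitely supported distribution of $F$.

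Let $\bar F=\mathbf EF$, and let $\Pi_F$ project onto $k$ top eigenvectors of $B_F$. Take $\Pi$ to be an independent copy of $\Pi_F$. We must show that

$$\mathbf E\,\mathrm{Tr}\big(\Pi_FD^{1/2}(F-\bar F)D^{1/2}\big)\le w^2\,\mathrm{Tr}(D\bar F)+(1-w)^2\,\mathrm{Tr}(D(I-\bar F)).\tag{2}$$

We will use only that $0\preceq\Pi_F\preceq I$. Replacing $(\Pi_F,F,w)$ by $(I-\Pi_F,I-F,1-w)$ changes neither side, so we may assume $w\ge1/2$.

Put $r=\sqrt{1-w}$ and $Z=\bar F^{1/2}$. Since $ZFZ\preceq\bar F$,

$$w(F-\bar F)\preceq w(F-ZFZ)=(I-rZ)F(I-rZ)-(rI-Z)F(rI-Z).$$

Both products on the right are positive semidefinite. Dropping the second, and then replacing $\Pi_F$ by $I$, bounds the left side of (2) by $w^{-1}\mathrm{Tr}(DZ^2(I-rZ)^2)$. For $0\le z\le1$,

$$w\big(w^2z^2+r^4(1-z^2)\big)-z^2(1-rz)^2=(z-r)^2\big(r^2w+rz(2w-rz)\big)\ge0.$$

Applying this to the eigenvalues of $Z$ proves (2). □

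We will know the bracket only up to a small error in the Frobenius norm. The next lemma shows that this is enough, in any dimension.

LEMMA 1. *Given symmetric $\hat L,\hat U$, a number $w\in[0,1]$ and an integer $R\ge k$, there is a random projection $\Pi$ of rank $k$ with the following property. Suppose $B\succeq0$, $L\preceq B\preceq U$, and both $\mathrm{Tr}\,U$ and $\mathrm{Tr}(U-L)$ are at most $T$. Put $\xi=\sqrt R\,(\|\hat L-L\|_F+\|\hat U-U\|_F)$. Then*

$$s_k(B)-\mathbf E\,\mathrm{Tr}(\Pi B)\le w^2\,\mathrm{Tr}(B-L)+(1-w)^2\,\mathrm{Tr}(U-B)+\frac{kT}R+O\big(\xi+\sqrt{T\xi}\big).$$

Proof. Let $V$ be spanned by the top $\min(R,n)$ eigenvectors of $\hat U$, and let $Q$ project onto $V$. One prime denotes compression to $V$, and two primes denote compression to $V^\perp$, padded with zeros. Splitting $B$ as $B^{1/2}QB^{1/2}+B^{1/2}(I-Q)B^{1/2}$ gives

$$s_k(B)\le s_k(B')+s_k(B'')\le s_k(B')+s_k(U'').$$

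On $V^\perp$, the eigenvalues of $\hat U$ are those after the $R$th. The corresponding eigenvalues of $U$ are at most $T/R$. Two applications of Hoffman–Wielandt give $s_k(U'')\le kT/R+2\xi$.

Now work in $V$. Let $D=U'-L'$, and let $\hat D$ be the positive part of $\hat U'-\hat L'$. Taking the positive part is a contraction in the Frobenius norm, so $\|\hat D-D\|_1\le\xi$. Also $\|\hat L'-L'\|_1\le\xi$. Choose $\Pi$ by applying Theorem 4 to the bracket $[\hat L',\hat L'+\hat D]$.

Write $B'=L'+D^{1/2}FD^{1/2}$ with $0\preceq F\preceq I$. Then $\tilde B=\hat L'+\hat D^{1/2}F\hat D^{1/2}$ lies in that bracket, and (1) gives $\|\tilde B-B'\|_1\le2\xi+2\sqrt{T\xi}$. The inequality of Theorem 4 for $\tilde B$ therefore transfers to $L',B',U'$ with a loss of $O(\xi+\sqrt{T\xi})$. Compression does not increase $\mathrm{Tr}(B-L)$ or $\mathrm{Tr}(U-B)$, and the lemma follows. □

**Proof of Theorem 2(a).** Let $u_i=a_i/|a_i|$, with $u_i=0$ for a zero row. Take $L=\hat L=0$ and $U=c^{-1}\sum_iP_iu_iu_i^T$. Then $B\preceq U$, and we may take $T=1/c$. The average $\hat U$ of $c^{-1}u_iu_i^T$ over $s$ draws satisfies $\mathbf E\|\hat U-U\|_F^2\le1/(c^2s)$.

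Apply Lemma 1 with $w=1-c$ and $R=\lceil2k/(c\varepsilon)\rceil$. The two trace terms total at most $(1-c)^2+c^2(1/c-1)=1-c$. The other terms have expectation at most $\varepsilon$ once $s$ is a large multiple of $k/(c\varepsilon)^5$. □

## 4. REWEIGHTING ALGORITHM

For an entire function $f$, define $h_f(0),h_f(1),\dots$ by

$$e^zf(z)=\sum_{j\ge0}h_f(j)\frac{z^j}{j!}.$$

Then $\mathbf E\,h_f(N)=f(\lambda)$ when $N$ is Poisson with mean $\lambda$. If $f(0)=1$, the weight $1-h_f(N_i)$ vanishes on every row that was not drawn, and its expectation is $1-f(\lambda_i)$. So we want $f$ to be small at every mean that a long row can have. Short rows are handled by uniform look-ups.

**Algorithm**

Input: Access to $A$, scaled so that $\|A\|_F=1$, and $k,c,\varepsilon$. Set

$$\beta=\log\frac8\varepsilon,\qquad\lambda_0=\frac{2\beta^2}{\log m},\qquad s=\left\lceil\frac{8\beta}\varepsilon\sqrt{\frac{km}{c\log m}}\right\rceil,\qquad\theta=\frac{\lambda_0}{cs}.$$

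Call row $i$ *long* if $p_i\ge\theta$, and *short* otherwise.

(1) (**Draw rows**) Make a Poisson number of draws with mean $s$. Record the multiplicities $N_i$.

(2) (**Reweight**) Form $\hat B_1=\sum_{i\text{ long}}(1-h_f(N_i))\,a_ia_i^T$, where

$$f(\lambda)=e^{-\lambda/2}\,\frac{\cos\big(\beta\sqrt{\lambda/\lambda_0-1}\big)}{\cosh\beta}.$$

(3) (**Look up rows**) Look up $s$ independent uniformly random rows. Let $\hat B_2$ be $m/s$ times the sum of $a_ia_i^T$ over those that are short.

(4) (**Diagonalize**) Output the projection onto $k$ top eigenvectors of $\hat B=\hat B_1+\hat B_2$.

The weights can be large. The next lemma bounds them, in a form that will also serve for Theorem 3.

LEMMA 2. *Let $0<\eta\le1/2$ and $0<\lambda_0\le1$. Let $G$ be an even entire function, real on the real axis, with $|G(x)|\le C_0(1+|x|^2)e^{\beta|\mathrm{Im}\,x|}$. Put $f(\lambda)=e^{-\eta\lambda}G(\sqrt{\lambda/\lambda_0-1})$. If $N$ is Poisson with mean $\lambda$, then*

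$$\mathbf E\,h_f(N)^2\le H^2e^{-\eta\lambda/2},\qquad H=\frac C{\lambda_0}\exp\left(\frac{\beta^2}{8(1-\eta)\lambda_0}\right),$$

*where $C$ depends only on $C_0$ and $\eta$.*

Proof. Since $G$ is even, $f$ is entire. Let $z=\lambda_0(1+x^2)$ and $y=\mathrm{Im}\,x$. Then

$$2\lambda_0y^2=|z-\lambda_0|-\mathrm{Re}(z-\lambda_0)\le|z|-\mathrm{Re}\,z+2,$$

and

$$\beta|y|\le\frac{\beta^2}{8(1-\eta)\lambda_0}+2(1-\eta)\lambda_0y^2.$$

Together these give

$$|e^zf(z)|\le C_0\left(2+\frac{|z|}{\lambda_0}\right)\exp\left((1-\eta)|z|+2+\frac{\beta^2}{8(1-\eta)\lambda_0}\right).$$

This bounds $h_f(0)$. For $j\ge1$, use Cauchy's estimate on the circle $|z|=j/(1-\eta)$ and the inequality $j!\le e\,j^{j+1/2}e^{-j}$. As $j^{3/2}(1-\eta)^j=O_\eta((1-\eta/2)^j)$, we obtain $|h_f(j)|\le H(1-\eta/2)^j$ for all $j$. Finally, $\mathbf E(1-\eta/2)^N=e^{-\eta\lambda/2}$. □

## 5. ANALYSIS

**Proof of the upper bound in Theorem 1.** Let $\Pi^*$ be optimal for $B$. The output $\Pi$ is optimal for $\hat B$, so

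$$\mathrm{err}(\Pi)\le\mathrm{Tr}\big((B-\hat B)(\Pi^*-\Pi)\big)\le\|B-\mathbf E\hat B\|_1+\sqrt{2k}\,\|\hat B-\mathbf E\hat B\|_F.$$

A long row has $\lambda_i\ge csp_i\ge\lambda_0$, and hence $|f(\lambda_i)|\le1/\cosh\beta\le\varepsilon/4$. The short rows are estimated without bias. So the first term is at most $\varepsilon/4$.

For the look-ups,

$$\mathbf E\|\hat B_2-\mathbf E\hat B_2\|_F^2\le\frac ms\sum_{i\text{ short}}p_i^2\le\frac{m\theta}s\le\frac{\varepsilon^2}{32k}.$$

For the draws, Lemma 2 applies with $\eta=1/2$ and $H^2=O(m^{1/4}\log^2m)$. Thus

$$\mathbf E\|\hat B_1-\mathbf E\hat B_1\|_F^2\le H^2\sum_ip_i^2e^{-csp_i/4}\le\frac{2H^2}{cs}=o(1).$$

The expected error is at most $\varepsilon/2+o(1)$. Giving up whenever Step 1 calls for more than $2s$ draws adds $o(1)$ to the error and limits the cost to $3s$. □

**Proof of the upper bound in Theorem 3.** Fix $0<\eta\le1/2$ and put

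$$\ell=\log\frac mk,\qquad s=\frac{(1-\eta)tm}\ell,\qquad\lambda_0=\frac{cs}m,\qquad\beta=2(1-\eta)\sqrt{\lambda_0\ell}=2(1-\eta)^{3/2}\sqrt{ct}.$$

Make a Poisson number of draws with mean $s$. This exceeds the budget with probability $o(1)$, in which case we give up.

Every $\lambda_i$ is at least $\lambda_0$, so $\lambda_i=\lambda_0(1+x_i^2)$ with $x_i$ real. Since $\sum_i\lambda_i=s$, the average of the $x_i^2$ is $a=(1-c)/c$. Let

$$G(x)=\tfrac12\left(e^{i\beta x}(a+ix)^2+e^{-i\beta x}(a-ix)^2\right),\qquad w=\tfrac12\left(1+(1-2c)e^{-\beta}\right).$$

For real $x$ we have $|G(x)|\le a^2+x^2$. The value of $G$ at $x^2=-1$ is $G_0=\frac12((a+1)^2e^\beta+(a-1)^2e^{-\beta})$, and

$$G_0+(a^2-1)=\frac{2e^\beta w^2}{c^2},\qquad G_0-(a^2-1)=\frac{2e^\beta(1-w)^2}{c^2}.$$

With $\lambda=\lambda_0(1+x^2)$, define

$$f_L(\lambda)=e^{-\eta\lambda}\frac{G(x)+(a^2+x^2)}{G_0+(a^2-1)},\qquad f_U(\lambda)=e^{-\eta\lambda}\frac{G(x)-(a^2+x^2)}{G_0-(a^2-1)}.$$

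Both functions equal 1 at $\lambda=0$. For $\lambda\ge\lambda_0$ they satisfy $f_U\le0\le f_L$ and

$$w^2f_L-(1-w)^2f_U\le c^2e^{-\beta}(a^2+x^2).\tag{3}$$

Let $\hat L=m^{-1}\sum_i(1-h_{f_L}(N_i))a_ia_i^T$, and define $\hat U$ in the same way from $f_U$. Both can be formed from the draws. Their expectations $L,U$ satisfy $L\preceq B\preceq U$. Averaging (3) over the rows gives

$$w^2\,\mathrm{Tr}(B-L)+(1-w)^2\,\mathrm{Tr}(U-B)\le c^2e^{-\beta}(a^2+a)=(1-c)e^{-\beta}.$$

Since $w$ lies between $1/2$ and $1-c$, this also shows that $T$ in Lemma 1 can be chosen to depend only on $c$.

By Lemma 2, each of $\mathbf E\|\hat L-L\|_F^2$ and $\mathbf E\|\hat U-U\|_F^2$ is at most

$$\frac{H^2}m=O\left(\frac{\ell^2(m/k)^{1-\eta}}m\right)=o(1/k).$$

Lemma 1 with $R=\lceil k/\eta\rceil$ now gives expected error at most $(1-c)e^{-\beta}+\eta T+o(1)$. Let $\eta\to0$. □

## 6. LOWER BOUNDS

We build groups of identical rows that have different sizes but look alike in the sample.

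Fix $0<b<1$ and $\beta>0$. In this section $a=(1-b)/b$. Let

$$\kappa(x)=\frac a{\pi(a^2+x^2)},\qquad\Psi(x)=e^{i\beta x}\,\frac{a+ix}{a-ix}.$$

A *kernel* is a nonnegative function on the unit circle of the form $K(z)=1+2\,\mathrm{Re}\sum_{l\ge1}K_lz^l$, with $K_l$ real and $\sum|K_l|<\infty$. It defines a measure $\sigma_K(dx)=K(\Psi(x))\kappa(x)\,dx$ on the real line.

**Claim 1.** *$\sigma_K$ is a probability measure, and*

$$\varphi_K:=\int\frac{\sigma_K(dx)}{1+x^2}=b+2b(1-b)\sum_{l\ge1}K_l\,e^{-l\beta}(1-2b)^{l-1}.$$

A *$K$-cluster of scale $N$* consists of $\lfloor N\varphi_K\rfloor$ rows. Each row independently receives a number $x$ with law $\sigma_K(dx)/(\varphi_K(1+x^2))$, and the *rate* $\lambda=\lambda_0(1+x^2)$. It is then drawn a Poisson number of times with mean $\lambda$. The mean rate is $\lambda_0/\varphi_K$, so the expected number of draws from the cluster is about $N\lambda_0$ for every $K$. The *profile* of the cluster lists, for each $j\ge1$, how many of its rows were drawn exactly $j$ times.

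**Claim 2.** *Let $N\to\infty$ with $\limsup4\lambda_0\log N<\beta^2$. For any two fixed kernels, the total variation distance between the profiles tends to zero.*

Both claims are proved in Section 6.1. All three lower bounds come from the next lemma.

LEMMA 3. *Fix kernels $K^+,K^-$ with values $\varphi_+>\varphi_-$. Let $M/k\to\infty$ and $k/d\to\alpha\in(0,1)$, and put*

$$\bar\varphi=\alpha\varphi_++(1-\alpha)\varphi_-,\qquad\Gamma=\alpha(1-\alpha)\frac{\varphi_+-\varphi_-}{\bar\varphi}.$$

*Suppose $\bar\varphi>c$ and $0<t<\beta^2/(4\bar\varphi)$. Consider an algorithm that makes at most $tM/\log(M/k)$ draws.*

*(a) If it makes no look-ups, its expected error is at least $\Gamma-o(1)$ on some legal input with $M$ unit rows.*

*(b) Suppose $k$ is fixed, $m\ge4M$, and it makes at most $q=o(M)$ look-ups. On some legal input with $m$ rows, its expected error is at least $\Gamma(1-\tau)-o(1)$, where*

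$$\tau=2(\varphi_+-\varphi_-)\sqrt{\frac{qM}{\varphi_-\bar\varphi\,dm}}.$$

Proof. Choose $t'$ with $t<t'<\beta^2/(4\bar\varphi)$, and set

$$\lambda_0=\frac{\bar\varphi t'}{\log(M/k)},\qquad N=\frac M{k\varphi_++(d-k)\varphi_-},\qquad n_\pm=\lfloor N\varphi_\pm\rfloor.$$

These values satisfy the hypothesis of Claim 2.

Pick a uniformly random $k$-subset $S$ of $\{1,\dots,d\}$. For each $j\le d$, take a cluster of scale $N$ whose rows all equal the basis vector $e_j$. Its kernel is $K^+$ if $j\in S$, and $K^-$ otherwise. Bring the number of rows up to $M$ with fewer than $d$ copies of $e_{d+1}$, each of rate $\lambda_0$. In case (b), add $m-M$ zero rows of rate zero. Put the rows in uniformly random order, and let $P$ be proportional to the rates.

Let $\Lambda$ be the total rate. The two laws of $\lambda/\lambda_0$ are fixed and have finite means, so $\Lambda/(\lambda_0M)\to1/\bar\varphi$ in probability. Since $\bar\varphi>c$, the input is legal with probability $1-o(1)$. Since $t'>t$, the Poisson draws outnumber the algorithm's budget with probability $1-o(1)$. At a cost of $o(1)$ in the error, we may therefore hand it all the Poisson draws at the start, in random order, and bound its average error in this experiment.

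Let $\tau^*$ be the largest total variation distance between the algorithm's views under two sets $S$ that differ by one exchange. Given all the profiles, the law of the sequence of draws does not depend on $S$, because the rows are in random order. Only two profiles are affected by an exchange. So $\tau^*=o(1)$ in case (a), by Claim 2.

In case (b), condition on the draws. Look-ups at new positions then sample the undrawn rows without replacement. With probability $1-o(1)$, at most $n_-/4$ rows of either affected cluster have been drawn. In that event, throughout the look-ups, each of them retains at least $n_-/2$ unseen rows, and at least $m/2$ rows are unseen in all. The two laws of the next answer thus have $\chi^2$-divergence at most $8(n_+-n_-)^2/(n_-m)$. This also bounds their relative entropy. The chain rule and Pinsker's inequality give

$$\tau^*\le2(n_+-n_-)\sqrt{\frac q{n_-m}}+o(1).$$

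The right side is $\tau+o(1)$ when $\tau\le1$, which is the only case that matters.

Let $y$ and $y'$ be the expectations of $\Pi_{jj}$ for a random $j\le d$ inside $S$ and outside $S$, respectively. Exchanging a random member with a random non-member shows that $y-y'\le\tau^*$. Also $ky+(d-k)y'\le k$. Hence $1-y\ge(1-k/d)(1-\tau^*)$.

The best projection captures squared norm at least $kn_+$. The algorithm's captures at most $kn_-+(n_+-n_-)\sum_{j\in S}\Pi_{jj}+d$. Therefore

$$\mathbf E\,\mathrm{err}(\Pi)\ge\frac{k(n_+-n_-)(1-y)-d}M\ge\Gamma(1-\tau^*)-o(1).\qquad\square$$

We use two pairs of kernels. The first is $K^\pm(z)=1\pm\mathrm{Re}\,z$, with $d=2k$. Writing $\delta=(1-b)e^{-\beta}$, Claim 1 gives

$$\varphi_\pm=b(1\pm\delta),\qquad\bar\varphi=b,\qquad\Gamma=\delta/2.\tag{4}$$

The second is the pair of Poisson kernels $K^\pm_l=(\pm r)^l$, with $0<r<1$. Put $\gamma=re^{-\beta}$, $\rho=(1-2b)\gamma$ and $\alpha=(1-\rho)/2$. Then

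$$\varphi_\pm=b\pm\frac{2b(1-b)\gamma}{1\mp\rho},\qquad\bar\varphi=b,\qquad\Gamma=(1-b)\gamma.\tag{5}$$

**Proof of the lower bound in Theorem 3.** Take $b>c$ and $\beta>2\sqrt{bt}$. If $k\to\infty$, apply Lemma 3(a) with $M=m$, the kernels (5) and $d=\lceil k/\alpha\rceil$. Then let $r\to1$, $b\to c$ and $\beta\to2\sqrt{ct}$. For general $k$, use (4) in the same way. □

**Proof of the lower bound in Theorem 1.** Use (4) with $b=\min(2c,(1+c)/2)$ and $\delta=5\varepsilon$. The assumption on $\varepsilon$ gives

$$\beta\ge\log\frac{1-c}{10\varepsilon}\ge\frac12\log\frac1\varepsilon.$$

Take $t=\beta^2/(10c)$. In Lemma 3(b) we have $\tau\le3\delta\sqrt{qM/(km)}$. So the error is at least $\delta/4-o(1)>\varepsilon$ whenever the total cost is at most

$$\min\left\{\frac{\beta^2M}{10c\log M},\ \frac{km}{900\,\varepsilon^2M}\right\}.$$

This quantity is $o(M)$, as the lemma requires. The choice $M=\lceil\sqrt{ckm\log m}/(\varepsilon\beta)\rceil$ makes both terms $\Omega\big((\beta/\varepsilon)\sqrt{km/(c\log m)}\big)$. □

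**Proof of Theorem 2(b).** Choose $b>c$, $r$ and $\beta$ in (5) so that $\Gamma>1-c-\varepsilon$. For large $k$, let $d=\lceil k/\alpha\rceil$ and replace $\alpha$ by $k/d$. By continuity, both $\Gamma>1-c-\varepsilon$ and $\bar\varphi>c$ still hold.

Let $M=\lceil\sqrt{m\log m}\rceil$. An algorithm of cost $\zeta\sqrt{m/\log m}$ satisfies the hypotheses of Lemma 3(b) with $t=\zeta$ and $\tau=O(\sqrt\zeta)$, once the constant $\zeta$ is small. For small enough $\zeta$ and large $m$, its error exceeds $1-c-\varepsilon$. □

### 6.1 Proof of Claims 1 and 2

For $l\ge1$, the function

$$\kappa(x)\Psi(x)^l=\frac{a\,e^{i\beta x}}{\pi(a-ix)^2}\,\Psi(x)^{l-1}$$

is analytic on the closed upper half-plane, where $|\Psi|\le1$. At $x=u+iy$ with $y\ge0$, it satisfies

$$|\kappa(x)\Psi(x)^l|\le e^{-\beta y}\kappa(v),\qquad v=\sqrt{u^2+y^2}.\tag{6}$$

Closing the contour in the upper half-plane gives $\int\kappa\Psi^l=0$. After division by $1+x^2$ there is one pole, at $x=i$, and so

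$$\int\frac{\kappa\Psi^l}{1+x^2}\,dx=\frac{ae^{-l\beta}}{(a+1)^2}\left(\frac{a-1}{a+1}\right)^{l-1}=b(1-b)e^{-l\beta}(1-2b)^{l-1}.$$

Since $\int\kappa=1$ and $\int\kappa/(1+x^2)=1/(1+a)=b$, Claim 1 follows.

For Claim 2, put $\lambda=\lambda_0(1+x^2)$ and, for $j\ge1$,

$$g_j(x)=\frac{e^{-\lambda}\lambda^{j-1}}{j!},\qquad\mu_j=\int g_j\,d\sigma_K,\qquad\bar\mu_j=\int g_j\kappa\,dx.$$

Each row of a $K$-cluster is drawn with probability at most $\lambda_0/\varphi_K=o(1)$. The number of distinct rows drawn is binomial, and given this number their multiplicities are independent and identically distributed. By the first two bounds of Section 2, the profile is within $o(1)$ of a sequence of independent Poisson variables with means $N\lambda_0\mu_j$. The numbers $\bar\mu_j$ do not depend on $K$. By the third bound, it suffices to prove

$$N\sum_j\big(\sqrt{\mu_j}-\sqrt{\bar\mu_j}\big)^2\to0.\tag{7}$$

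The function $g_j$ is entire and decays rapidly in horizontal strips. So we may move the integral $\int g_j\kappa\Psi^l$ to the line $\mathrm{Im}\,x=y=\beta/(4\lambda_0)$. On this line, $|\lambda|\le\lambda_0(1+v^2)$ and $\mathrm{Re}\,\lambda=\lambda_0(1+v^2)-2\lambda_0y^2$. Hence $|g_j(x)|\le e^{2\lambda_0y^2}g_j(v)$. Combining this with (6), and changing variables from $u$ to $v$, gives

$$|\mu_j-\bar\mu_j|\le\xi\int_{\mathbb R}g_j(v)\kappa(v)J(v)\,dv,\qquad\xi=2e^{-\beta^2/(8\lambda_0)}\sum_l|K_l|.$$

Here $J(v)=|v|/\sqrt{v^2-y^2}$ for $|v|>y$, and $J(v)=0$ otherwise.

Fix $1<\nu<2$. The quantity $(\sqrt{\mu_j}-\sqrt{\bar\mu_j})^2$ is at most $|\mu_j-\bar\mu_j|$ and also at most $|\mu_j-\bar\mu_j|^2/\bar\mu_j$. Taking a weighted geometric mean of these bounds, and then using Hölder's inequality, we get

$$\big(\sqrt{\mu_j}-\sqrt{\bar\mu_j}\big)^2\le\frac{|\mu_j-\bar\mu_j|^\nu}{\bar\mu_j^{\,\nu-1}}\le\xi^\nu\int g_j\kappa J^\nu.$$

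On the real line $\sum_jg_j\le1$. Since $\nu<2$ and $y\to\infty$,

$$\int\kappa J^\nu\le\frac{2a}{\pi y}\int_1^\infty\frac{z^{\nu-2}}{(z^2-1)^{\nu/2}}\,dz=O(1).$$

The left side of (7) is therefore $O\big(Ne^{-\nu\beta^2/(8\lambda_0)}\big)$. By the hypothesis on $\lambda_0$, this tends to zero when $\nu$ is close enough to 2. □

## 7. RELATED WORK

Later versions of the algorithm of [Frieze et al. 2004] retain access to the sampling probabilities. This includes [Drineas et al. 2006] and the oversampling model of [Chia et al. 2022], in which the dominating distribution can be queried. The algorithms of [Le Gall 2023] tolerate a sampler that is close to the length-squared distribution in total variation. Here the bias may be far larger than the target error. Sampling lower bounds for low-rank approximation go back to [Bar-Yossef 2003], and weighted and uniform samples were combined for scalar sums in [Motwani et al. 2007].

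The closest earlier results are scalar. Collisions are used in [Eden et al. 2023] to remove bias from an estimated sum when the unknown probabilities are within a two-sided factor of known ones. The hypothesis $P_i\ge cp_i$ is one-sided, as in support size estimation. For that problem, with nonzero probabilities at least $1/N$, the order $N/\log N$ is due to [Valiant and Valiant 2011], and the order $N\log^2(1/\varepsilon)/\log N$ to [Wu and Yang 2019]. The upper and lower bounds of Wu and Yang on the error have different constants in the exponent.

Our use of Poisson samples, weights depending on multiplicity, and indistinguishable random inputs follows those papers. Complex analysis was applied to related estimation problems in [Polyanskiy and Wu 2019]. The function $G$ of Section 5 is an extremal function of the kind introduced by Bernstein (see [Achieser 1956]). The measures behind (5) are a smoothed form of those of [Clark 1972].

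Our bounds count rows rather than arithmetic operations. The algorithm of Section 4 is explicit, but Theorems 2(a) and 3 rely on the minimax argument of Theorem 4, for which we claim no running time. The exact error curve remains open for rows of unequal length, and for bounded $k$ it is determined only within a factor of two.
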